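\documentclass[11pt]{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\mini}{\mathop{\mbox{minimize}}}
\newcommand{\subj}{\mbox{subject to}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\rmD}{\mathrm{D}}
\DeclareMathOperator{\grad}{grad}

\title{A short proof of global convergence for the stabilized \\ sequential quadratic programming method \\ on Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the global convergence theorem of Yamakawa and Oka for their stabilized sequential quadratic programming (SQP) method on Riemannian manifolds. The theorem states that a bounded sequence of iterates accumulates at a Karush--Kuhn--Tucker (KKT) point, at an approximate KKT (AKKT) point, or at an infeasible stationary point of the constraint violation, and that this point is a KKT point if it satisfies the extended Robinson constraint qualification. The proof rests on one identity: even with inequality constraints, the search direction is exactly a preconditioned negative gradient of the augmented Lagrangian. We need neither the KKT system of the subproblem nor any limit of search directions or step sizes.
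\end{abstract}

{\bf keywords:} stabilized SQP method, Riemannian optimization, global convergence, augmented Lagrangian

\section{Introduction}
This paper concerns the Riemannian nonlinear programming problem
\begin{align}\label{pro:RNLP}
\begin{aligned}
& \mini_{x \in \M} && f(x)
\\
& \subj && g(x) = 0, \quad h(x) \geq 0.
\end{aligned}
\end{align}
Here the Riemannian manifold $\M$ is connected, complete, and of dimension $d$, and the maps $f \colon \M \to \R$, $g \colon \M \to \R^{m}$, and $h \colon \M \to \R^{\ell}$ are of class $C^1$.

Methods for~\eqref{pro:RNLP} include the augmented Lagrangian method of Liu and Boumal~\cite{LB} and the sequential quadratic programming (SQP) method of Obara et al.~\cite{OOT}. If no constraint qualification (CQ) holds, a minimizer may violate the Karush--Kuhn--Tucker (KKT) conditions. The natural target is then a point satisfying the approximate KKT (AKKT) conditions~\cite{AHM}, which Yamakawa and Sato~\cite{YS} carried over to manifolds.

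Stabilized SQP methods for such degenerate problems go back to Wright~\cite{Wright} and Hager~\cite{Hager}. Gill and Robinson~\cite{GR} globalized them by a four-branch rule for updating the multipliers. Yamakawa and Okuno~\cite{YOkuno} and Okabe et al.~\cite{OYF} adapted this rule to semidefinite constraints. Yamakawa and Oka~\cite{YO} recently introduced a Riemannian stabilized SQP (RSSQP) method of the same type and proved its global convergence without any CQ~\cite[Theorem~4.1]{YO}. Their proof, the only one we know of, passes through three lemmas and four propositions. Like its Euclidean predecessors~\cite{OYF,YOkuno}, it starts from a descent inequality involving both the primal and the dual part of the solution of the subproblem.

We prove the same theorem, for the same algorithm, by a shorter route. Eliminating the dual variable shows that the search direction $p_k$ and the merit function $F_k$ satisfy
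\begin{align*}
B_k[p_k] = -\grad F_k(x_k),
\end{align*}
where the operators $B_k$ are bounded and uniformly positive definite as long as the penalty parameter is fixed and the iterates are bounded. If the method stopped updating its parameters, every iteration would therefore lower the merit function by a fixed amount, which is impossible. The theorem then follows by passing to the limit in the updating rule. Apart from elementary calculus and convexity, the only result we quote is the Hopf--Rinow theorem.

Several ingredients come from earlier work. Hager~\cite[p.~254]{Hager} related the stabilized subproblem to the augmented Lagrangian method, and Hang and Sarabi~\cite[(1.7)]{HS} use its unconstrained form in a local analysis. Izmailov et al.~\cite{ISU} use stabilized SQP directions as descent directions for the augmented Lagrangian. With equality constraints only, the identity above is immediate and well known. Our line-search argument is a version of the classical one for gradient-related directions~\cite[Chapter~4]{AMS}. The division into cases is that of~\cite{GR,YO,YOkuno}. The limits taken as the penalty parameter tends to zero, and complementarity estimates of the kind used here, belong to the theory of safeguarded augmented Lagrangian methods~\cite{BM,KSW}; see also~\cite[Theorem~3]{YOkuno}. Normalizing the multipliers is also classical, and a Riemannian version that allows infeasible limits appears in Birgin et al.~\cite[Lemma~2.5]{BFHMP}. Our contribution is to base the analysis on the identity, with inequality constraints included, and to show how little else is then required.

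Section~\ref{sec:pre} fixes the notation and recalls the optimality conditions. Section~\ref{sec:SQP} describes the subproblem and the merit function. Section~\ref{sec:conv} states the method and contains the whole proof. Section~\ref{sec:conclusion} compares this proof with the original one.

\section{Preliminaries}\label{sec:pre}
We write $\langle \cdot, \cdot \rangle$ and $\| \cdot \|$ for the inner product and the norm of a Euclidean space or of a tangent space $T_x\M$, omitting the base point. A linear map $A$ has adjoint $A^{\ast}$ and operator norm $\|A\|$. Inequalities between vectors and the positive part $[v]_+ \coloneqq \max(v,0)$ are understood componentwise, and $P_C$ is the projection onto a closed convex set $C$. The function $v \mapsto \frac12\|[v]_+\|^2$ is convex and of class $C^1$, with gradient $[v]_+$.

We fix a retraction $R$, that is, a smooth map $T\M \to \M$ whose restrictions $R_x$ to the tangent spaces satisfy $R_x(0) = x$ and $\rmD R_x(0) = \mathrm{id}$. By the Hopf--Rinow theorem, closed bounded subsets of $\M$ are compact~\cite[Corollary~2.105]{GHL}.

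The Lagrangian and the constraint violation of~\eqref{pro:RNLP} are
\begin{align*}
L(x,y,z) \coloneqq f(x) - \langle y, g(x) \rangle - \langle z, h(x) \rangle,
\qquad
J(x) \coloneqq \tfrac12 \|g(x)\|^2 + \tfrac12 \|[-h(x)]_+\|^2 .
\end{align*}
To handle their gradients together, we put
\begin{align*}
G(x;\tau,y,z) \coloneqq \tau \grad f(x) - \rmD g(x)^{\ast}[y] - \rmD h(x)^{\ast}[z].
\end{align*}
This tangent vector is linear in $(\tau,y,z) \in \R \times \R^m \times \R^{\ell}$, its norm is continuous in $(x,\tau,y,z)$, and
\begin{align}\label{eq:G}
\grad_x L(x,y,z) = G(x;1,y,z), \qquad \grad J(x) = G(x;0,-g(x),[-h(x)]_+).
\end{align}
The following notions are those used in~\cite{YO}; see also~\cite{LB,YS}.

\begin{definition}
A feasible point $x$ is a KKT point if $\grad_x L(x,y,z) = 0$ and $\langle z, h(x) \rangle = 0$ for some $(y,z) \in \R^m \times \R^{\ell}_+$.
\end{definition}

\begin{definition}
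A point $x \in \M$, feasible or not, satisfies the extended Robinson CQ (ERCQ) if the set
\begin{align*}
\left\{ \big( g(x) + \rmD g(x)[\xi], \ h(x) + \rmD h(x)[\xi] - w \big) ; \ \xi \in T_x\M, \ w \in \R^{\ell}_+ \right\}
\end{align*}
contains a neighborhood of the origin of $\R^m \times \R^{\ell}$.
\end{definition}

\begin{definition}
A feasible point $x$ is an AKKT point if some sequence $\{(x_k,y_k,z_k)\} \subset \M \times \R^m \times \R^{\ell}_+$ satisfies
\begin{align}\label{eq:AKKT}
x_k \to x, \qquad \|\grad_x L(x_k,y_k,z_k)\| \to 0, \qquad \langle z_k, [h(x_k)]_+ \rangle \to 0 .
\end{align}
Such a sequence is called an AKKT sequence for $x$.
\end{definition}

\section{Stabilized SQP subproblem}\label{sec:SQP}
At iteration $k$, the RSSQP method holds a point $x_k$, auxiliary multipliers $(\widehat y_k, \widehat z_k)$, a penalty parameter $\sigma_k > 0$, and a self-adjoint operator $H_k$ on $T_{x_k}\M$. With
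\begin{align*}
s_k \coloneqq \widehat y_k - \frac{g(x_k)}{\sigma_k}, \qquad
t_k \coloneqq \widehat z_k - \frac{h(x_k)}{\sigma_k}, \qquad
M_k \coloneqq H_k + \frac{1}{\sigma_k} \rmD g(x_k)^{\ast} \rmD g(x_k),
\end{align*}
its subproblem reads
\begin{align}\label{pro:sub}
\begin{aligned}
& \mini_{(\xi,\eta) \in T_{x_k}\M \times \R^{\ell}} && \langle \grad f(x_k) - \rmD g(x_k)^{\ast}[s_k], \xi \rangle + \frac12 \langle M_k[\xi], \xi \rangle + \frac{\sigma_k}{2} \|\eta\|^2
\\
& \subj && \rmD h(x_k)[\xi] + \sigma_k(\eta - t_k) \geq 0 .
\end{aligned}
\end{align}
The merit function for the line search is the augmented Lagrangian
\begin{align*}
F_k(x) \coloneqq f(x) + \frac{1}{2\sigma_k} \|\sigma_k \widehat y_k - g(x)\|^2 + \frac{1}{2\sigma_k} \|[\sigma_k \widehat z_k - h(x)]_+\|^2 .
\end{align*}
It is of class $C^1$, and
\begin{align}\label{eq:gradF}
\grad F_k(x) = G\big(x; 1, \widehat y_k - g(x)/\sigma_k, [\widehat z_k - h(x)/\sigma_k]_+ \big).
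\end{align}

\section{RSSQP method and its global convergence}\label{sec:conv}
The method measures progress by the residuals
\begin{align*}
r_V(x) \coloneqq \|g(x)\| + \|[-h(x)]_+\|, \qquad
r_O(x,y,z) \coloneqq \|\grad_x L(x,y,z)\| + |\langle z, h(x) \rangle|
\end{align*}
and their combinations $\Phi_{\theta} \coloneqq r_V + \theta r_O$, $\Psi_{\theta} \coloneqq \theta r_V + r_O$, and $r \coloneqq r_V + r_O$, where $\theta \in (0,1)$. These three functions are continuous. If one of them vanishes at $(x,y,z)$ with $z \geq 0$, then $x$ is a KKT point. Algorithm~\ref{alg:main} restates~\cite[Algorithms~1 and~2]{YO} and keeps the labels of the four branches.

\begin{algorithm}[htbp]
\caption{(RSSQP method of Yamakawa and Oka)}\label{alg:main}
\begin{algorithmic}[1]
\Require $\beta, \varepsilon, \theta \in (0,1)$; nonempty compact convex sets $C \subset \R^m$ and $D \subset \R^{\ell}_+$; $x_0 \in \M$; $(\widehat y_0, \widehat z_0) = (y_0,z_0) \in C \times D$; $\sigma_0, \phi_0, \psi_0, \gamma_0 > 0$.
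\For{$k = 0, 1, 2, \ldots$}
\State Choose a self-adjoint $H_k$ for which $M_k$ is positive definite.
\State Let $(p_k, \widetilde z_{k+1})$ solve~\eqref{pro:sub}, and put $\widetilde y_{k+1} \coloneqq s_k - \rmD g(x_k)[p_k]/\sigma_k$.
\State Put $x_{k+1} \coloneqq R_{x_k}(\alpha_k p_k)$, where $\alpha_k$ is the largest $\alpha \in \{1, \beta, \beta^2, \ldots\}$ with
\begin{align}\label{eq:armijo}
F_k(R_{x_k}(\alpha p_k)) \leq F_k(x_k) + \varepsilon \alpha \langle \grad F_k(x_k), p_k \rangle .
\end{align}
\If{$\Phi_{\theta}(x_{k+1}, \widetilde y_{k+1}, \widetilde z_{k+1}) \leq \phi_k/2$ and $(\widetilde y_{k+1}, \widetilde z_{k+1}) \in C \times D$} \Comment{Step~4.1}
\State Set $(y_{k+1}, z_{k+1})$ and $(\widehat y_{k+1}, \widehat z_{k+1})$ to $(\widetilde y_{k+1}, \widetilde z_{k+1})$, and $\phi_{k+1} \coloneqq \phi_k/2$.
\ElsIf{$\Psi_{\theta}(x_{k+1}, \widetilde y_{k+1}, \widetilde z_{k+1}) \leq \psi_k/2$ and $(\widetilde y_{k+1}, \widetilde z_{k+1}) \in C \times D$} \Comment{Step~4.2}
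\State Set $(y_{k+1}, z_{k+1})$ and $(\widehat y_{k+1}, \widehat z_{k+1})$ to $(\widetilde y_{k+1}, \widetilde z_{k+1})$, and $\psi_{k+1} \coloneqq \psi_k/2$.
\ElsIf{$\|\grad F_k(x_{k+1})\| \leq \gamma_k$} \Comment{Step~4.3}
\State $y_{k+1} \coloneqq \widehat y_k - g(x_{k+1})/\sigma_k$, \quad $z_{k+1} \coloneqq [\widehat z_k - h(x_{k+1})/\sigma_k]_+$,
\State $\widehat y_{k+1} \coloneqq P_C(y_{k+1})$, \quad $\widehat z_{k+1} \coloneqq P_D(\widehat z_k - h(x_{k+1})/\sigma_k)$,
\State $\sigma_{k+1} \coloneqq \min\{\sigma_k/2, \, r(x_k,y_k,z_k)^{3/2}\}$, \quad $\gamma_{k+1} \coloneqq \gamma_k/2$.
\Else \Comment{Step~4.4}
\State Make no update.
\EndIf
\State Each of $y, z, \widehat y, \widehat z, \sigma, \phi, \psi, \gamma$ that was not assigned above keeps its value.
\EndFor
\end{algorithmic}
\end{algorithm}

As in~\cite{YO}, we consider a run with infinitely many iterations, so that $\sigma_k > 0$ for all $k$. (Step~4.3 can return $\sigma_{k+1} = 0$ only if $x_k$ is already a KKT point.) Every branch keeps $(\widehat y_k, \widehat z_k)$ in $C \times D$, and none increases $\sigma_k$, $\phi_k$, $\psi_k$, or $\gamma_k$.

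We begin by solving the subproblem.

\begin{proposition}\label{prop:direction}
Suppose that $M_k$ is self-adjoint and positive definite. Then~\eqref{pro:sub} has a unique solution $(p_k, \widetilde z_{k+1})$, and there is a diagonal matrix $W_k$ with entries in $[0,1]$ such that
\begin{align}\label{eq:identity}
B_k[p_k] = -\grad F_k(x_k), \qquad \text{where} \quad B_k \coloneqq M_k + \frac{1}{\sigma_k} \rmD h(x_k)^{\ast} W_k \rmD h(x_k).
\end{align}
\end{proposition}

\begin{proof}
Write $A \coloneqq \rmD h(x_k)$. The constraint of~\eqref{pro:sub} says that $\eta \geq t_k - A\xi/\sigma_k$, and the unique shortest such $\eta$ is $[t_k - A\xi/\sigma_k]_+$. Thus~\eqref{pro:sub} amounts to the unconstrained minimization of
\begin{align*}
q(\xi) \coloneqq \langle \grad f(x_k) - \rmD g(x_k)^{\ast}[s_k], \xi \rangle + \frac12 \langle M_k[\xi], \xi \rangle + \frac{\sigma_k}{2} \|[t_k - A\xi/\sigma_k]_+\|^2 .
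\end{align*}
This function is strongly convex and of class $C^1$, so it has a unique minimizer $p_k$, and $\nabla q(p_k) = 0$. By~\eqref{eq:gradF}, we also have $\nabla q(0) = \grad F_k(x_k)$. Subtracting gives
\begin{align*}
-\grad F_k(x_k) = M_k[p_k] + A^{\ast} \big( [t_k]_+ - [t_k - Ap_k/\sigma_k]_+ \big).
\end{align*}
All difference quotients of the scalar function $[\,\cdot\,]_+$ lie in $[0,1]$. Hence the vector in parentheses equals $W_k A p_k/\sigma_k$ for some diagonal $W_k$ with entries in $[0,1]$.
\end{proof}

In particular, $\langle \grad F_k(x_k), p_k \rangle \leq -\langle M_k[p_k], p_k \rangle$, which is negative unless $p_k = 0$. In either case~\eqref{eq:armijo} holds for all small $\alpha > 0$, so the line search terminates.

The next assumption is~\cite[Assumption~4.1]{YO}, with $C^1$ in place of $C^2$.

\begin{assumption}\label{ass:main}
~
\begin{description}
\item[{\rm (A1)}] The maps $f$, $g$, and $h$ are of class $C^1$.
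\item[{\rm (A2)}] For some $\nu > 0$, we have $\|H_k\| \leq \nu$ and $\langle M_k[\xi], \xi \rangle \geq \|\xi\|^2/\nu$ for all $k$ and all $\xi \in T_{x_k}\M$.
\end{description}
\end{assumption}

We also need the standard fact that first-order expansions are uniform on compact sets.

\begin{lemma}\label{lem:taylor}
Let $F \colon \M \to \R$ be of class $C^1$, let $X \subset \M$ be compact, and let $c > 0$. Then there is $\delta > 0$ such that
\begin{align*}
F(R_x(\xi)) \leq F(x) + \langle \grad F(x), \xi \rangle + c\|\xi\| \qquad \text{whenever } x \in X, \ \xi \in T_x\M, \ \|\xi\| \leq \delta .
\end{align*}
\end{lemma}

\begin{proof}
After splitting $X$ into finitely many compact pieces, we may assume that it lies in the domain of a smooth orthonormal frame, which identifies each $T_x\M$ isometrically with $\R^d$. The gradient of $F(R_x(\xi))$ with respect to $\xi$ is uniformly continuous on $X \times \{\|\xi\| \leq 1\}$ and equals $\grad F(x)$ at $\xi = 0$. Thus, for some $\delta > 0$, it stays within distance $c$ of $\grad F(x)$ when $\|\xi\| \leq \delta$. The mean value theorem gives the claim.
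\end{proof}

\begin{proposition}\label{prop:progress}
Suppose that Assumption~{\rm \ref{ass:main}} holds and that $\{x_k\}$ lies in a compact set $X$. Then at least one of Steps~{\rm 4.1}, {\rm 4.2}, and~{\rm 4.3} is executed infinitely often.
\end{proposition}

\begin{proof}
Otherwise, Step~4.4 is executed for all $k$ from some index $k_0$ on, and $F \coloneqq F_k$, $\sigma \coloneqq \sigma_k$, and $\gamma \coloneqq \gamma_k$ do not depend on $k \geq k_0$. Let $k > k_0$. The test of Step~4.3 failed at iteration $k-1$, so $\|\grad F(x_k)\| > \gamma$. Moreover,
\begin{align*}
\|B_k\| \leq \Lambda \coloneqq \nu + \frac{1}{\sigma} \max_{x \in X} \big( \|\rmD g(x)\|^2 + \|\rmD h(x)\|^2 \big).
\end{align*}
With $\kappa \coloneqq \gamma/(\nu\Lambda)$, identity~\eqref{eq:identity} and (A2) therefore give
\begin{align}\label{eq:slope}
\|p_k\| \geq \gamma/\Lambda, \qquad \langle \grad F(x_k), p_k \rangle \leq -\|p_k\|^2/\nu \leq -\kappa \|p_k\| .
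\end{align}
Take $\delta$ from Lemma~\ref{lem:taylor} with $c \coloneqq (1-\varepsilon)\kappa$. Since $c\|p_k\| \leq -(1-\varepsilon) \langle \grad F(x_k), p_k \rangle$, every $\alpha > 0$ with $\alpha\|p_k\| \leq \delta$ satisfies~\eqref{eq:armijo}. Hence either $\alpha_k = 1$, or $\alpha_k/\beta$ was rejected and $\alpha_k\|p_k\| > \beta\delta$. By~\eqref{eq:armijo} and~\eqref{eq:slope},
\begin{align}\label{eq:decrease}
F(x_k) - F(x_{k+1}) \geq \varepsilon\kappa\,\alpha_k\|p_k\| \geq \varepsilon\kappa \min\{\gamma/\Lambda, \, \beta\delta\} > 0 \qquad \text{for all } k > k_0 .
\end{align}
This is impossible, because $F$ is bounded below on $X$.
\end{proof}

We can now prove the theorem of Yamakawa and Oka.

\begin{theorem}[{\cite[Theorem~4.1]{YO}}]\label{thm:main}
Suppose that Assumption~{\rm \ref{ass:main}} holds and that Algorithm~{\rm \ref{alg:main}} generates a bounded sequence $\{x_k\}$. Then some accumulation point $x^{\ast}$ of $\{x_k\}$ has one of the following properties:
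\begin{description}
\item[{\rm (i)}] $x^{\ast}$ is a KKT point;
\item[{\rm (ii)}] $x^{\ast}$ is an AKKT point, and a subsequence of $\{(x_k,y_k,z_k)\}$ is an AKKT sequence for $x^{\ast}$;
\item[{\rm (iii)}] $x^{\ast}$ is infeasible and $\grad J(x^{\ast}) = 0$.
\end{description}
Furthermore, any such $x^{\ast}$ that satisfies the ERCQ is a KKT point.
\end{theorem}

\begin{proof}
By the Hopf--Rinow theorem, $\{x_k\}$ lies in a compact set $X$, so Proposition~\ref{prop:progress} applies.

Suppose that Step~4.1 is executed infinitely often. Then $\phi_k \to 0$. Along these iterations, the triples $(x_{k+1}, y_{k+1}, z_{k+1})$ lie in the compact set $X \times C \times D$ and satisfy $\Phi_{\theta} \leq \phi_k/2$. They therefore accumulate at a zero of $\Phi_{\theta}$ in this set, and (i) holds. Step~4.2 is treated identically, with $\Psi_{\theta}$ and $\psi_k$.

Suppose instead that Step~4.3 is executed infinitely often. Then $\sigma_k \to 0$ and $\gamma_k \to 0$. Let $k$ run through a subsequence of these iterations along which $x_{k+1}$ converges, say to $x^{\ast}$, and recall that $(\widehat y_k, \widehat z_k)$ is bounded. The formulas of Step~4.3 give $z_{k+1} \geq 0$ and
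\begin{gather}
\|G(x_{k+1}; 1, y_{k+1}, z_{k+1})\| = \|\grad F_k(x_{k+1})\| \leq \gamma_k \to 0, \label{eq:stat}
\\
0 \leq \langle z_{k+1}, [h(x_{k+1})]_+ \rangle \leq \sigma_k \|\widehat z_k\|^2/4 \to 0, \label{eq:comp}
\\
\sigma_k (1, y_{k+1}, z_{k+1}) \to (0, -g(x^{\ast}), [-h(x^{\ast})]_+). \label{eq:scaled}
\end{gather}
Here~\eqref{eq:stat} uses~\eqref{eq:gradF}, and~\eqref{eq:comp} uses the scalar inequality $(a - b/\sigma_k)\,b \leq \sigma_k a^2/4$ in each component where both factors are positive. If $x^{\ast}$ is feasible, then~\eqref{eq:stat} and~\eqref{eq:comp} give (ii). If not, multiply~\eqref{eq:stat} by $\sigma_k$ and pass to the limit. By~\eqref{eq:scaled} and~\eqref{eq:G}, this yields $\grad J(x^{\ast}) = 0$, which is (iii).

Finally, let $x^{\ast}$ satisfy the ERCQ and either (ii) or (iii). In both cases there is a nonzero $(\tau,y,z) \in \R_+ \times \R^m \times \R^{\ell}_+$ with
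\begin{align}\label{eq:FJ}
G(x^{\ast}; \tau, y, z) = 0, \qquad \langle y, g(x^{\ast}) \rangle + \langle z, h(x^{\ast}) \rangle \leq 0 .
\end{align}
In case (iii), take $(0, -g(x^{\ast}), [-h(x^{\ast})]_+)$, for which the sum in~\eqref{eq:FJ} is $-2J(x^{\ast}) < 0$. In case (ii), take an accumulation point of $(1,y_k,z_k)/\|(1,y_k,z_k)\|$ along the AKKT sequence. The denominators are at least $1$, so~\eqref{eq:AKKT} and feasibility give~\eqref{eq:FJ}, with $\langle z, h(x^{\ast}) \rangle = 0$.

Assume that $\tau = 0$. By the ERCQ, there are $\mu > 0$, $\xi \in T_{x^{\ast}}\M$, and $w \geq 0$ such that
\begin{align*}
\mu\,(y,z) = \big( g(x^{\ast}) + \rmD g(x^{\ast})[\xi], \ h(x^{\ast}) + \rmD h(x^{\ast})[\xi] - w \big).
\end{align*}
Taking the inner product with $(y,z) \neq 0$, we obtain the contradiction
\begin{align*}
0 < \mu \|(y,z)\|^2 = \langle y, g(x^{\ast}) \rangle + \langle z, h(x^{\ast}) \rangle - \langle G(x^{\ast};0,y,z), \xi \rangle - \langle z, w \rangle \leq 0 .
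\end{align*}
Hence $\tau > 0$. We are thus in case (ii), and $x^{\ast}$ is a KKT point with multipliers $(y/\tau, z/\tau)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have proved the global convergence theorem for the RSSQP method in full, with no change to the algorithm and no additional hypothesis. The proof is simpler than that of~\cite{YO} in four places.
\begin{itemize}
\item Identity~\eqref{eq:identity} replaces the verification of a CQ for the subproblem, its KKT system, and the primal--dual descent inequality~\cite[Proposition~4.1 and Lemma~4.1]{YO}.
\item The fixed decrease~\eqref{eq:decrease} replaces the upper bound on the directions, their subsequential convergence in $T\M$, and the two limit arguments for the slopes and the rejected step sizes~\cite[Lemma~4.3 and Proposition~4.2]{YO}.
\item Relations~\eqref{eq:comp} and~\eqref{eq:scaled} replace the distinction between active and inactive constraints and the perturbation estimate for $\grad J$~\cite[Proposition~4.4]{YO}.
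\item The Fritz John-type relation~\eqref{eq:FJ} allows a single use of the ERCQ. The original proof uses it once for feasibility and again for boundedness of the multipliers, and then takes a further limit.
\end{itemize}
The subproblem enters the convergence argument only through~\eqref{eq:slope}. This suggests using estimates of that form as the acceptance test when the subproblem is solved inexactly.

\begin{thebibliography}{99}

\bibitem{AMS}
P.-A. Absil, R.~Mahony, and R.~Sepulchre.
\newblock {\em Optimization Algorithms on Matrix Manifolds}.
\newblock Princeton University Press, 2008.

\bibitem{AHM}
R.~Andreani, G.~Haeser, and J.~M. Mart\'{\i}nez.
\newblock On sequential optimality conditions for smooth constrained optimization.
\newblock {\em Optimization}, 60:627--641, 2011.

\bibitem{BFHMP}
E.~G. Birgin, O.~P. Ferreira, G.~Haeser, J.~G. Melo, and L.~F. Prudente.
\newblock Intrinsic sharp and smooth augmented Lagrangian methods for constrained optimization on Riemannian manifolds.
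\newblock arXiv:2612.00257, 2026.

\bibitem{BM}
E.~G. Birgin and J.~M. Mart\'{\i}nez.
\newblock {\em Practical Augmented Lagrangian Methods for Constrained Optimization}.
\newblock SIAM, 2014.

\bibitem{GHL}
S.~Gallot, D.~Hulin, and J.~Lafontaine.
\newblock {\em Riemannian Geometry}.
\newblock Springer, third edition, 2004.

\bibitem{GR}
P.~E. Gill and D.~P. Robinson.
\newblock A globally convergent stabilized SQP method.
\newblock {\em SIAM J. Optim.}, 23:1983--2010, 2013.

\bibitem{Hager}
W.~W. Hager.
\newblock Stabilized sequential quadratic programming.
\newblock {\em Comput. Optim. Appl.}, 12:253--273, 1999.

\bibitem{HS}
N.~T.~V. Hang and E.~Sarabi.
\newblock Stabilized SQP method for convex piecewise linear-quadratic composite optimization problems.
\newblock arXiv:2610.13741, 2026.

\bibitem{ISU}
A.~F. Izmailov, M.~V. Solodov, and E.~I. Uskov.
\newblock Combining stabilized SQP with the augmented Lagrangian algorithm.
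\newblock {\em Comput. Optim. Appl.}, 62:405--429, 2015.

\bibitem{KSW}
C.~Kanzow, D.~Steck, and D.~Wachsmuth.
\newblock An augmented Lagrangian method for optimization problems in Banach spaces.
\newblock {\em SIAM J. Control Optim.}, 56:272--291, 2018.

\bibitem{LB}
C.~Liu and N.~Boumal.
\newblock Simple algorithms for optimization on Riemannian manifolds with constraints.
\newblock {\em Appl. Math. Optim.}, 82:949--981, 2020.

\bibitem{OOT}
M.~Obara, T.~Okuno, and A.~Takeda.
\newblock Sequential quadratic optimization for nonlinear optimization problems on Riemannian manifolds.
\newblock {\em SIAM J. Optim.}, 32:822--853, 2022.

\bibitem{OYF}
K.~Okabe, Y.~Yamakawa, and E.~H. Fukuda.
\newblock A revised sequential quadratic semidefinite programming method for nonlinear semidefinite optimization.
\newblock arXiv:2204.00369, 2022.

\bibitem{Wright}
S.~J. Wright.
\newblock Superlinear convergence of a stabilized SQP method to a degenerate solution.
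\newblock {\em Comput. Optim. Appl.}, 11:253--275, 1998.

\bibitem{YO}
Y.~Yamakawa and M.~Oka.
\newblock A stabilized sequential quadratic programming method for degenerate nonlinear optimization problems on Riemannian manifolds.
\newblock arXiv:2608.13298, 2026.

\bibitem{YOkuno}
Y.~Yamakawa and T.~Okuno.
\newblock A stabilized sequential quadratic semidefinite programming method for degenerate nonlinear semidefinite programs.
\newblock {\em Comput. Optim. Appl.}, 83:1027--1064, 2022.
\newblock Numbering as in arXiv:1909.13544.

\bibitem{YS}
Y.~Yamakawa and H.~Sato.
\newblock Sequential optimality conditions for nonlinear optimization on Riemannian manifolds and a globally convergent augmented Lagrangian method.
\newblock {\em Comput. Optim. Appl.}, 81:397--421, 2022.

\end{thebibliography}

\end{document}
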